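# Hilbertian metric transforms and the Riemannian structure of metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A metric $d$ can be used in the Support Vector Machine as soon as some transform $F(d)$ embeds isometrically into a Hilbert space. We determine all geodesic spaces of finite dimension for which this is possible with a smooth transform that preserves small distances. They are exactly the spaces whose balls of some fixed radius are convex subsets of smooth Riemannian manifolds of uniformly bounded geometry. No differentiable structure, measure or curvature bound is assumed. In particular, a complete geodesic metric on a topological manifold has a non-constant positive definite kernel $\phi(d)$, with $\phi$ smooth and even, if and only if it is a smooth Riemannian metric of bounded geometry.

*Key words:* Metric transforms, positive definite kernels, geodesic spaces, bounded geometry, maximum margin.

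## 1 Introduction

Maximal margin classification is easiest in a Hilbert space, but few metrics are Hilbertian. Hein, Bousquet and Schölkopf [11] argued that often only the small distances carry information. They proposed to replace $d$ by a transform $F(d)$ which is a local isometry, and to embed the transformed space. For a Hilbert space target they had to rely on a theorem of Schoenberg [18], in which $d$ is already Hilbertian, and they pointed out that no corresponding theorem was available for other metrics. This leaves open on which spaces the method can be used at all.

Later work has studied kernels of the form $\phi(d)$ on spaces known in advance to be smooth manifolds. The Gaussian kernel is positive definite for all bandwidths only in the flat case [8]. It fails for every bandwidth on compact symmetric spaces [6] and on closed manifolds which are not simply connected [14]. Many radial kernels are known on spheres [10]. On general manifolds one usually turns to spectral kernels, which are not functions of the distance [5].

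We answer the question for smooth transforms and all geodesic spaces of finite dimension. The main point is that a single such transform forces the space to be Riemannian. Positivity of the kernel matrices produces coordinates, a $C^\infty$ metric tensor, bounds on all derivatives of the curvature, and convexity of the boundary. Conversely, these local properties are sufficient. We thus obtain a characterization of bounded geometry by inequalities between finitely many distances.

The closest results on the geometric side are those of Berestovskii and Nikolaev [1]. They obtain a $C^{1,\alpha}$ Riemannian metric from two-sided curvature bounds, local compactness and extendable geodesics. Plaut [16] treats spaces with boundary. Embeddings which send all geodesics to congruent screw lines [15] have been studied for smooth manifolds under the name of helical immersions [3,17]. On the analytic side, Gimperlein, Goffeng and Louca [9] show that on a compact manifold the kernel $e^{-Rd}$, cut off near the diagonal, is elliptic with parameter and has positive principal symbol. Our sufficiency proof shares their principle that a narrow kernel sees little curvature. It adds an infinitely differentiable profile and a passage from local to global embeddings.

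Section 2 states the classification. Necessity is proved in Section 3 and sufficiency in Section 4. Section 5 describes the resulting classifier and gives a partial result for transforms which are not smooth.

## 2 The general approach

### 2.1 Hilbertian transforms

Let $(\mathcal X,d)$ be a metric space with more than one point. A *segment* is a distance-preserving map of a compact interval into $\mathcal X$. The space is *geodesic* if any two points are joined by a segment. Balls $B(x,r)$ are open, and dimension means covering dimension.

**Definition 1** *A function $F:\mathbb R_+\to\mathbb R_+$ is a* Hilbertian transform *of $\mathcal X$ if there is a map $\Psi$ into a real Hilbert space $\mathcal H$ such that*
$$\|\Psi(x)-\Psi(y)\|=F(d(x,y))\qquad\text{for all }x,y\in\mathcal X.$$
*It is* smooth *if near $0$ it agrees with an odd $C^\infty$ function and $F'(0)=1$.*

The condition $F'(0)=1$ says that small distances are preserved to first order. Oddness says that the radial function $F(|t|)^2$ is smooth on the real line, as it is for the Gaussian kernel. The procedure under study is
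$$(\mathcal X,d)\longrightarrow(\mathcal X,F(d))\xrightarrow{\text{isometric}}\mathcal H\longrightarrow\text{maximal margin separation}.$$

### 2.2 The classification

**Definition 2** *A family of complete smooth Riemannian manifolds of the same finite dimension has* uniformly bounded geometry *if their injectivity radii have a common positive lower bound and, for each $j\ge0$, the $j$-th covariant derivatives of their curvature tensors have a common bound. For a single manifold we speak of* bounded geometry.

A subset of a manifold is called convex if it contains a shortest geodesic between any two of its points.

**Theorem 1** *For a geodesic space $\mathcal X$ of finite dimension the following are equivalent.*

*(i) $\mathcal X$ has a smooth Hilbertian transform.*

*(ii) There is an even $\phi\in C^\infty(\mathbb R)$ such that $\phi(d(x,y))$ is a non-constant positive definite kernel.*

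*(iii) For some $r>0$, the balls of radius $r$ in $\mathcal X$ are isometric to convex subsets of Riemannian manifolds of uniformly bounded geometry.*

*Given (i), the radius and the bounds in (iii) depend only on $F$ and the dimension. Given (iii), $F$ can be chosen bounded, non-decreasing and positive on $(0,\infty)$.*

With these last properties the embedding is a bounded uniform local isometry in the sense of [11].

**Corollary 1** *Let $\mathcal X$ be a complete geodesic space which is a topological manifold without boundary. Then $\mathcal X$ has a smooth Hilbertian transform if and only if it is isometric to a smooth Riemannian manifold of bounded geometry.*

**Remark 1** Branching graphs, non-Euclidean normed spaces and surfaces with cone points are thus excluded. So are Riemannian metrics which are not $C^\infty$ in any coordinates. Finite dimension is needed for (iii), as $\ell_2$ shows. Some condition on $F$ at $0$ is needed too, since $\sqrt t$ is a Hilbertian transform of every tree.

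The implication (ii) ⇒ (i) is immediate. The feature map of the kernel realizes $F^2=2(\phi(0)-\phi)$. If $\phi''(0)=0$, then $F(t)=o(t)$, so the feature map is constant on segments and the kernel is constant. Hence $\phi''(0)<0$, and a multiple of $F$ is smooth. It remains to prove (i) ⇒ (iii) ⇒ (ii).

## 3 From a Hilbertian transform to a Riemannian metric

In this section $\mathcal X$ is a geodesic space of finite dimension and $F$ is a smooth Hilbertian transform, extended near $0$ as an odd function. Unless stated otherwise, the constants in $O(\cdot)$ and the radius $r\le1$ depend only on $F$. We decrease $r$ finitely many times. Each argument takes place in a ball of radius $10r$, on which $\Psi$ is injective, and we write $x$ for $\Psi(x)$.

### 3.1 First step: segments in the Hilbert space

**Lemma 1** *Every segment $c$ is a $C^\infty$ curve in $\mathcal H$. For $j\ge1$ the norm $\|c^{(j)}\|$ is a constant $b_j$ depending only on $F$, and $b_1=1$.*

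**Proof** On a short segment,
$$2\langle c(s)-c(0),c(t)-c(0)\rangle=F^2(s)+F^2(t)-F^2(s-t).$$
The right side is smooth in $(s,t)$. Hence the inner products of the difference quotients of $c$ converge, and the quotients themselves converge by the Cauchy criterion. Repeating the argument gives all derivatives, with $\|c^{(j)}\|^2=\frac12|(F^2)^{(2j)}(0)|$. □

For a segment of length $\ell$ from $y$ to $z$, and $0\le\tau\le1$, it follows that
$$z-y=\ell c'(0)+O(\ell^2),\qquad c(\tau\ell)=(1-\tau)y+\tau z+O(\ell^2).\tag{1}$$
We call $c'(0)$ the *direction* of the segment. Let $T_x\subset\mathcal H$ be the closure of the set of non-negative multiples of directions of segments starting at $x$.

**Lemma 2** *The cone $T_x$ is convex. Let a segment of length $s>0$ from $x$ to $p$ have direction $v$, and suppose that $-v\in T_x$. Then*
$$\langle p-x,w\rangle=F(s)F'(s)\langle v,w\rangle\qquad\text{for all }w\in T_x.\tag{2}$$
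*Moreover, along a segment leaving $x$ in direction $w$, the function $d(p,\cdot)$ has initial derivative $-\langle v,w\rangle$.*

**Proof** Let $v_i=\lambda_ic_i'(0)$, $i=1,2$, for segments $c_i$ from $x$ and $\lambda_i\geq 0$. Let $m$ be a midpoint of $c_1(\lambda_1\varepsilon)$ and $c_2(\lambda_2\varepsilon)$. By (1),
$$m-x=\varepsilon(v_1+v_2)/2+O(\varepsilon^2),$$
and $m-x$ is within $O(\varepsilon^2)$ of $T_x$, with constants depending also on the $\lambda_i$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ proves convexity.

Put $G=(p-x)/(F(s)F'(s))$. The initial derivative of $d(p,\cdot)=F^{-1}(\|p-\cdot\|)$ in direction $w$ is $-\langle G,w\rangle$. This function is 1-Lipschitz and decreases at unit rate towards $p$. Therefore
$$|\langle G,w\rangle|\le\|w\|\quad(w\in T_x),\qquad\langle G,v\rangle=1.$$
Both $v+\varepsilon w$ and $-v+\varepsilon w$ belong to $T_x$. Inserting them gives
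$$1\pm\varepsilon\langle G,w\rangle\le1\pm\varepsilon\langle v,w\rangle+O(\varepsilon^2\|w\|^2).$$
Hence $\langle G,w\rangle=\langle v,w\rangle$, which proves both assertions. □

The hypothesis $-v\in T_x$ holds whenever the segment can be prolonged backwards through $x$.

**Lemma 3** *For a point $y$ and a segment $c$ near it, the function $f(t)=d^2(y,c(t))$ is smooth and $f''=2+O(f)$. In particular, a segment whose endpoints lie in a ball of radius at most $r$ stays in that ball.*

**Proof** Let $c(t)$ be an inner point of the segment. Apply (2) to $x=c(t)$ and $p=c(t+s)$, and differentiate twice at $s=0$. Since $FF'$ is odd, we obtain $c''(t)\perp T_{c(t)}$. By (1), $y-c(t)$ is within $O(f(t))$ of this cone. So $q=\|c-y\|^2$ satisfies
$$(q')^2=O(f),\qquad q''=2+2\langle c'',c-y\rangle=2+O(f).$$
This extends to the endpoints by continuity.

A smooth even function is a smooth function of the square of its argument [22]. Applied to $(F^{-1})^2$, this gives $f=\Theta(q)$ with $\Theta$ smooth and $\Theta'(0)=1$. Thus $f''=\Theta'(q)q''+\Theta''(q)(q')^2=2+O(f)$. For small $r$ the function $f$ is convex, which gives the last assertion. □

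### 3.2 Second step: coordinates

**Proposition 1** *For $y\in B(x,r)$ there is exactly one segment from $x$ to $y$. Let $\log_xy\in T_x$ be its direction multiplied by its length, with $\log_xx=0$. Then for $y,z\in B(x,r)$,*
$$\|\log_xy-\log_xz\|=(1+O(r^2))\,d(y,z).\tag{3}$$

**Proof** Let $\gamma_1,\gamma_2$ be non-constant segments from $x$ of length less than $r$, parametrized on $[0,1]$ at constant speed. For $0<t<1$ put $y_i=\gamma_i(t)$ and $m_i=\gamma_i(t/2)$. The function
$$D(p,q)=d^2(x,p)+d^2(p,q)-\tfrac12d^2(x,q)$$
vanishes at $(m_1,y_1)$ and at $(m_2,y_2)$. We compute $D(m_1,y_2)$ in two ways.

First move $q$ along a segment from $y_1$ to $y_2$, keeping $p=m_1$. The point $y_1$ is an inner point of $\gamma_1$. Seen from it, $x$ and $m_1$ lie in the same direction, and $x$ is twice as far away. By Lemma 2 the initial derivative of $D$ is zero. By Lemma 3 its second derivative is $1+O(t^2r^2)$.

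Next move $p$ from $m_2$ to $m_1$, keeping $q=y_2$. Seen from $m_2$, the points $x$ and $y_2$ lie in opposite directions at equal distances. So the initial derivative is again zero, and the second derivative is $4+O(t^2r^2)$. Therefore
$$\tfrac12d^2(y_1,y_2)(1+O(t^2r^2))=D(m_1,y_2)=2d^2(m_1,m_2)(1+O(t^2r^2)).$$
By continuity this also holds for $t=1$. Segments with common endpoints thus have a common midpoint, and by repeated bisection they coincide.

Finally, multiply the resulting estimates for $t=1,\frac12,\frac14,\dots$. Since
$$2^kd(\gamma_1(2^{-k}),\gamma_2(2^{-k}))\longrightarrow\|\gamma_1'(0)-\gamma_2'(0)\|,$$
we obtain (3). If $y$ or $z$ equals $x$, then (3) is trivial. □

The set $\log_xB(x,r)$ is star-shaped about $0$. Denote its linear span by $E_x$.

**Proposition 2** *All spaces $E_x$ have the same finite dimension $n$. Call a point* regular *if it has a neighbourhood homeomorphic to $\mathbb R^n$. Then:*

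- *the regular points form a dense open set;*
- *$T_x=E_x$ at every regular point $x$;*
- *a segment of length less than $r$ with regular endpoints consists of regular points.*

**Proof** Let $v_1,\dots,v_k\in\log_xB(x,r)$ be linearly independent, with span $V$. Put $y_i=\log_x^{-1}(\varepsilon v_i)$. We define a map $S$ on the simplex $\Sigma$ with vertices $e_0,\dots,e_k$ by successive coning. Set $S(e_0)=x$. For $\lambda$ in the face spanned by $e_0,\dots,e_{i-1}$, set
$$S((1-\tau)\lambda+\tau e_i)=\log_{y_i}^{-1}\big((1-\tau)\log_{y_i}S(\lambda)\big).$$
By (3) this map is continuous. By (1), as $\varepsilon\to0$,
$$\varepsilon^{-1}\log_xS(\lambda)\longrightarrow\textstyle\sum_{i=1}^k\lambda_iv_i\quad\text{uniformly on }\Sigma.$$
By Brouwer's theorem there is an open ball in $V$ which is covered by every continuous map $\Sigma\to V$ sufficiently close to this affine limit. Let $\pi_V$ be the orthogonal projection onto $V$. For small $\varepsilon$, the map $\varepsilon^{-1}\pi_V\log_x$ on $S(\Sigma)$ covers that ball, and so do all its sufficiently small perturbations.

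On a compact metric space of dimension less than $k$, every continuous map to $\mathbb R^k$ can be uniformly approximated by maps omitting a given point [12, Ch. VI]. Hence $k\le\dim S(\Sigma)\le\dim\mathcal X$, and $E_x$ has finite dimension.

Now take $V=E_x$. The construction shows that every neighbourhood of $x$ contains an open set homeomorphic to a ball of $E_x$. If $d(x,y)<r$, then $\log_x$ injects such a set near $y$ into $E_x$. Invariance of domain gives $\dim E_y\le\dim E_x$. By symmetry and connectedness the dimension is constant, and the regular points are dense. They clearly form an open set.

Invariance of domain also shows that $y\in B(x,r)$ is regular exactly when $\log_xy$ is an interior point of $\log_xB(x,r)$ in $E_x$. For $y=x$ this gives $T_x=E_x$. The last assertion follows because $\log_xB(x,r)$ is star-shaped. □

Fix a regular point $x_0$. Identify $E_{x_0}$ with $\mathbb R^n$, let $\pi$ be the orthogonal projection onto it, and put $u(y)=\pi(y-x_0)$. Since $T_{x_0}$ is a linear space, (2) applies to every segment from $x_0$ and gives
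$$u(y)=\frac{F(s)F'(s)}{s}\log_{x_0}y,\qquad s=d(x_0,y).$$
The factor is smooth, even and equal to $1$ at $s=0$. After decreasing $r$, (3) therefore yields
$$\tfrac12d(y,z)\le|u(y)-u(z)|\le d(y,z)\qquad(y,z\in B(x_0,r)),$$
where the upper bound comes from $b_1=1$.

Let $\Omega\subset\mathbb R^n$ be the image under $u$ of the regular points of $B(x_0,r)$. It is open. Define $P:\Omega\to\mathcal H$ by $P(u(y))=y-x_0$. A *track* is a curve $\alpha=u\circ c$, where $c$ is a segment of regular points in $B(x_0,r)$. Its *duration* is the length of $c$. Tracks have three properties.

(T1) For $j\geq1$, $|\alpha^{(j)}|\le b_j$ and $\|(P\circ\alpha)^{(j)}\|\le b_j$.

(T2) Any $a,a'\in\Omega$ are joined by a track of duration between $|a-a'|$ and $2|a-a'|$.

(T3) For each $a\in\Omega$ there is $\rho>0$ such that every track starting within $\rho$ of $a$ can be prolonged to duration at least $\rho$.

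Only (T3) needs proof. Choose $\rho$ so small that the closed ball of radius $4\rho$ about $u^{-1}(a)$ is compact and consists of regular points of $B(x_0,r)$. Let $|u(z)-a|\le\rho$. The set $\log_zB(z,2\rho)$ is open by invariance of domain. By compactness it is relatively closed in the ball of radius $2\rho$ of $E_z$, so it is the whole ball. Since $\log_z$ is injective, this gives the prolongation.

### 3.3 Third step: smoothness

So far $P$ is known to be smooth only along tracks. Passing from curves to open sets is the subject of the theorems of Boman [4] and Journé [13], whose hypotheses are not available here. We use a rescaling argument in the spirit of [19].

**Proposition 3** *The map $P$ is $C^\infty$. Each of its derivatives is bounded on $\Omega$ by a constant depending only on $F$, $n$ and the order.*

**Proof** Let $f=\langle h,P\rangle$ with $\|h\|=1$. We claim that for each $j\ge1$ there is $C_j=C_j(F,n)$ with the following property. For every $a\in\Omega$ there is a polynomial $p_{a,j}$ of degree less than $j$, with coefficients bounded by $C_j$, such that
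$$|f(a+z)-p_{a,j}(z)|\le C_j|z|^j\qquad\text{whenever }a+z\in\Omega.\tag{4}$$
For $j=1$ this follows from (T1) and (T2). Assume it for $j$, fix $a$, and put
$$\psi(z)=f(a+z)-p_{a,j}(z),\qquad\psi_\varepsilon(z)=\varepsilon^{-j}\psi(\varepsilon z).$$
The domains of the $\psi_\varepsilon$ exhaust $\mathbb R^n$ as $\varepsilon\to0$, and $|\psi_\varepsilon(z)|\le C_j|z|^j$.

*The functions $\psi_\varepsilon$ are locally equicontinuous.* Fix $R$ and distinct $z,z'$ of norm at most $R$. For $\varepsilon$ small, depending only on $a$ and $R$, take a track $\alpha$ from $a+\varepsilon z$ to $a+\varepsilon z'$. Prolong it by (T3) to duration $4R\varepsilon$. On $[0,4R]$ the curve $\beta(t)=(\alpha(\varepsilon t)-a)/\varepsilon$ satisfies
$$\beta(0)=z,\qquad\beta(\ell)=z',\qquad|\beta'|\le1,\qquad|\beta''|\le b_2\varepsilon,$$
for some $\ell$ between $|z-z'|$ and $2|z-z'|$. The function $q=\psi_\varepsilon\circ\beta$ is bounded by $C_j(5R)^j$. By (T1), $|q^{(j+1)}|\le C\varepsilon$ with $C=C(F,n,j)$.

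So $q$ differs from a polynomial of degree at most $j$ by at most $C_R\,\varepsilon$ in $C^1[0,4R]$. This polynomial is bounded on the interval, and hence so is its derivative. It follows that $|\psi_\varepsilon(z)-\psi_\varepsilon(z')|\le C'_R|z-z'|$.

*A limit is a homogeneous polynomial.* Choose $\varepsilon_i\to0$ such that $\psi_{\varepsilon_i}$ converges locally uniformly to a function $Q$. For fixed $z,z'$, a subsequence of the curves $\beta$ converges to an affine curve through $z$ and $z'$. Along this curve $Q$ is a uniform limit of polynomials of degree at most $j$.

Hence $Q$ is a polynomial of degree at most $j$ on every line. By Lagrange interpolation in each variable it is a polynomial on $\mathbb R^n$. The bound $|Q(z)|\le C_j|z|^j$ forces it to be homogeneous of degree $j$, with coefficients bounded in terms of $C_j$, $j$ and $n$.

*The remainder gains one order.* Let $\alpha$ be a track from $a$ to $a+z$, of duration $\ell\le2|z|$, and put $e(t)=(\psi-Q)(\alpha(t)-a)$. This function is smooth and $|e^{(j+1)}|\le C(F,n,j)$. Moreover $|e(t)|\le2C_jt^j$, and
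$$\varepsilon_i^{-j}e(\varepsilon_i)=(\psi_{\varepsilon_i}-Q)\Big(\frac{\alpha(\varepsilon_i)-a}{\varepsilon_i}\Big)\longrightarrow0.$$
So the derivatives of $e$ at $0$ vanish up to order $j$, and $|e(\ell)|\le C\ell^{j+1}$. This is (4) for $j+1$, with $p_{a,j+1}=p_{a,j}+Q$. Note that the radius in (T3) has not entered the constants.

It remains to apply the usual converse of Taylor's theorem. Put $f_\nu(a)=\partial^\nu p_{a,j}(0)$ for any $j>|\nu|$. For small $y$, (4) shows that the polynomials $p_{a,j}(y+z)$ and $p_{a+y,j}(z)$ differ by at most $C|y|^j$ on $|z|\le|y|$. Their $\nu$-th derivatives at $z=0$ therefore differ by at most $C'|y|^{j-|\nu|}$. Taking $j=|\nu|+2$ shows that $f_\nu$ is differentiable, with $\partial_if_\nu=f_{\nu+e_i}$.

Thus $f=f_0$ is smooth with bounded derivatives. The bounds do not depend on $h$, so by Taylor's formula $P$ is smooth in norm with the same bounds. □

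**Proof** [Theorem 1, (i) ⇒ (iii)] Put $g_{ij}=\langle\partial_iP,\partial_jP\rangle$ on $\Omega$. Since $\pi P$ is the identity and $P$ is 2-Lipschitz, $I\le g\le4I$. Since $F(t)/t\to1$, the $g$-length of a smooth curve in $\Omega$ equals the $d$-length of its preimage under $u$. Tracks therefore have unit speed and minimize length in $\Omega$. In particular they are geodesics of $g$.

By (T2) and Proposition 3, Whitney's theorem extends $g$ smoothly to the ball of radius $2$, with bounds depending only on $F$ and $n$; see Appendix A. The extension is at least $I/2$ on a ball $|a|\le2r_1$, where $r_1=r_1(F,n)\le r$. A cutoff gives a metric $\hat g\ge I/2$ on $\mathbb R^n$ which equals the extension for $|a|\le r_1$ and is Euclidean for $|a|\ge2r_1$.

As $x_0$ varies, the manifolds $(\mathbb R^n,\hat g)$ have uniformly bounded geometry. The curvature bounds are immediate. Bounded Christoffel symbols exclude short geodesic loops, so Klingenberg's lemma bounds the injectivity radius from below.

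Choose $r_2\le r_1$ with $2r_2$ less than this lower bound. The track between two regular points of $B(x_0,r_2)$ stays in $|a|<r_2$, by Lemma 3. It is a $\hat g$-geodesic of length less than $2r_2$, hence a shortest one. So $u$ preserves distances between regular points of this ball, and by density between all its points.

Every ball of radius $r_2/2$ lies in such a ball $B(x_0,r_2)$. Its image is convex by Lemma 3. □

## 4 From a Riemannian metric to a Hilbertian transform

For sufficiency neither convexity nor geodesics are needed.

**Theorem 2** *Let $\mathcal X$ be a metric space whose balls of radius $r$ embed isometrically into manifolds of uniformly bounded geometry. Then there is an even $\phi\in C_c^\infty(\mathbb R)$, non-increasing on $\mathbb R_+$ and with $\phi''(0)<0$, such that*
$$\iint\phi(d(x,y))\,d\mu(x)\,d\mu(y)>0$$
*for every non-zero finite signed Borel measure $\mu$ of compact support.*

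As in Schoenberg's theorem, $\phi$ is built from a mixture of Gaussians. We need two lemmata, one to estimate the error caused by curvature and one to choose the weights.

### 4.1 Comparison with the heat kernel

Let $M$ belong to the given family and let $n$ be its dimension. There is a common $\delta_0>0$, less than the injectivity radius, such that in normal coordinates of radius $\delta_0$ the metric, its inverse and all their derivatives are uniformly bounded [7]. Let $\Delta\ge0$ be the Laplace operator on $L^2(M)$, and put
$$q_s(t)=(4\pi s)^{-n/2}e^{-t^2/4s}.$$

Fix $\delta\le\delta_0$. Let $\chi$ be smooth, even and non-increasing on $\mathbb R_+$, with $\chi=1$ on $[0,\delta/2]$ and $\chi=0$ on $[\delta,\infty)$. Let $A(x,y)=1+O(d^2(x,y))$ be smooth and symmetric on $\{d\le\delta\}$, with all derivatives bounded. Denote by $G_s$ the operator with kernel $A\,\chi(d)\,q_s(d)$.

**Lemma 4** *There is a bounded non-increasing function $\omega\ge0$ on $\mathbb R_+$, decaying faster than every power, such that*
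$$|\langle(G_s-e^{-s\Delta})f,f\rangle|\le s\,\langle\omega(s\Delta)f,f\rangle\qquad(0<s\le1,\ f\in L^2(M)).$$
*It depends only on the family, on $\chi$ and on the bounds for $A$.*

**Proof** Write $E=G_s-e^{-s\Delta}$, a bounded self-adjoint operator. We first show that for every $k$,
$$\|(1+s\Delta)^kE\|\le C_ks.\tag{5}$$
The Minakshisundaram–Pleijel coefficients $u_i(x,y)$ are smooth on $\{d\le\delta\}$ and satisfy [2, Ch. III.E]
$$(\partial_s+\Delta_x)\Big(q_s(d)\sum_{i=0}^Ns^iu_i\Big)=s^Nq_s(d)\,\Delta_xu_N.$$
In normal coordinates $x=\exp_yv$ they are given by
$$u_0=(\det g)^{-1/4}=1+O(|v|^2),\qquad u_i(v)=-u_0(v)\int_0^1\tau^{i-1}\frac{\Delta u_{i-1}}{u_0}(\tau v)\,d\tau.$$
So all their derivatives in $v$ are uniformly bounded. Take $N\ge n/2+k$, and let $H_s$ be the operator with kernel $\chi(d)q_s(d)\sum_{i\le N}s^iu_i$.

The kernel of $H_s-G_s$ is $q_s(|v|)\theta_s(v)$, where $\theta_s=\chi\cdot(u_0-A+\sum_{i=1}^Ns^iu_i)$. Since $u_0-A$ vanishes to second order at $v=0$,
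$$s^{|\nu|/2}|\partial^\nu\theta_s|\le C_\nu(|v|^2+s).$$
The operator $(1+s\Delta_x)^k$ is a combination of the $s^{|\nu|/2}\partial^\nu$ with bounded coefficients. Hence the kernel of $(1+s\Delta)^k(H_s-G_s)$ is supported in $\{d\le\delta\}$ and bounded by $Cs\cdot s^{-n/2}e^{-d^2/8s}$. By Schur's test its norm is at most $C's$.

Let $R_s=(\partial_s+\Delta)H_s$. Its kernel is $\chi s^Nq_s\Delta_xu_N$ plus terms supported in $\{\delta/2\le d\le\delta\}$, where all derivatives of $q_s$ are bounded uniformly in $s\le1$. By the choice of $N$ and Schur's test, $\|\Delta^jR_s\|\le C$ for $j\le k$. For $f\in C_c^\infty(M)$ we have $H_sf\to f$ as $s\to0$, so Duhamel's formula gives
$$H_sf-e^{-s\Delta}f=\int_0^se^{-(s-\tau)\Delta}R_\tau f\,d\tau.$$
Applying $(1+s\Delta)^k$ completes the proof of (5).

Now let $\Pi_l$ be the spectral projection of $1+s\Delta$ for the interval $[2^l,2^{l+1})$, $l\ge0$, and put $\sigma_l=(\inf_kC_k2^{-lk})^{1/2}$. By (5), $\|\Pi_lE\|\le s\sigma_l^2$. Self-adjointness gives
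$$\|\Pi_lE\Pi_m\|\le s\min(\sigma_l^2,\sigma_m^2)\le s\sigma_l\sigma_m.$$
Therefore
$$|\langle Ef,f\rangle|\le s\Big(\sum_l\sigma_l\|\Pi_lf\|\Big)^2\le s\Big(\sum_m\sigma_m\Big)\sum_l\sigma_l\|\Pi_lf\|^2.$$
Set $\omega(\lambda)=\sigma_l\sum_m\sigma_m$ for $2^l\le1+\lambda<2^{l+1}$. □

### 4.2 Choice of the weights

The weights must decay fast enough to give a smooth profile. They must also decay slowly enough for the narrow Gaussians to absorb the errors of the wide ones. Put $s_j=2^{-j}$.

**Lemma 5** *For $\omega$ as in Lemma 4 there are $J\geq0$ and positive weights $w_j$, $j\ge J$, with $w_J=1$ and $w_j=O(s_j^N)$ for every $N$, such that*
$$\sum_jw_js_j\,\omega(s_j\lambda)\le\frac12\sum_jw_je^{-s_j\lambda}\qquad(\lambda\ge0).\tag{6}$$

**Proof** The numbers
$$B_m=2\omega(0)+\sum_{l\ge1}2^{(m+1)l}\omega(2^{l-1})$$
are finite. Choose $J$ with $2eB_0\le2^J$. For $i\ge J$ let $m_i$ be the largest integer $m\in[0,i]$ with $2eB_m\le2^i$. The sequence $m_i$ is non-decreasing and tends to infinity. Put $w_J=1$ and $w_i=2^{-m_i}w_{i-1}$. These weights have the required decay.

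Given $\lambda$, let $i\ge J$ be the least index with $s_i\lambda\le1$. The right side of (6) is at least $w_i/(2e)$. On the left, the terms with $j\ge i$ contribute at most $2\omega(0)w_is_i$. For $j=i-l\ge J$ with $l\ge1$ we have $s_j\lambda>2^{l-1}$ and $w_js_j\le2^{(m_i+1)l}w_is_i$. So the left side is at most $w_is_iB_{m_i}\le w_i/(2e)$. □

### 4.3 From balls to the whole space

A partition of unity glues local kernels, but multiplies them by a factor which is not radial. We use the amplitude $A$ to cancel this factor in advance.

**Proof** [Theorem 2] Choose $\rho$ with $4\rho\le\min(r,\delta_0)$, and a maximal $\rho$-separated set $\{x_i\}\subset\mathcal X$. Let $\beta$ be a smooth even cutoff, equal to $1$ on $[0,\rho]$ and to $0$ on $[2\rho,\infty)$. Put
$$\beta_i=\beta(d(x_i,\cdot)),\qquad\eta_i=\beta_i\Big/\Big(\sum_l\beta_l^2\Big)^{1/2},\qquad S(x,y)=\sum_i\eta_i(x)\eta_i(y).$$

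Fix $i$ and regard $B(x_i,4\rho)$ as a subset of a manifold $M_i$ of the family. By a volume bound it contains a uniformly bounded number of the points $x_l$. For these points the formula for $\beta_l$ defines smooth functions on $M_i$. Let $W$ be the sum of their squares. Put $\beta_*=\zeta(W)$, where $\zeta$ is smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

Then $\beta_*^2+W\ge\frac12$ on $M_i$. So the unit vector
$$\xi=(\beta_*,(\beta_l)_l)\big/(\beta_*^2+W)^{1/2}$$
has derivatives bounded independently of $i$. The function
$$S_i(x,y)=\langle\xi(x),\xi(y)\rangle=1-\tfrac12|\xi(x)-\xi(y)|^2$$
agrees with $S$ for $x,y\in B(x_i,2\rho)\subset\mathcal X$, because $W\ge1$ there. There is $\delta\le\rho$, independent of $i$, such that $S_i\ge\frac12$ on $\{d\le\delta\}$.

Apply Lemma 4 on $M_i$ with $A=1/S_i$. One function $\omega$ serves for all $i$. With the weights of Lemma 5 define
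$$\phi(t)=\chi(t)\sum_{j\ge J}w_j\,q_{s_j}(t).\tag{7}$$
The series converges with all its derivatives. So $\phi$ is smooth, even, compactly supported and non-increasing on $\mathbb R_+$, and $\phi''(0)<0$.

Let $k_i=\phi(d)/S_i$ on $M_i$, extended by zero for $d\ge\delta$. By Lemmata 4 and 5 its operator satisfies
$$\sum_jw_jG_{s_j}\ \ge\ \frac12\sum_jw_je^{-s_j\Delta}\ \ge\ \frac12e^{-s_J\Delta}.$$
The kernels are continuous. Approximating a compactly supported signed measure $\nu$ by smooth densities therefore gives
$$\iint k_i\,d\nu\,d\nu\ge\tfrac12\|e^{-s_J\Delta/2}\nu\|^2.$$
The right side is positive unless $\nu=0$. Indeed, if it vanishes, injectivity of the heat semigroup on $L^2$ gives $e^{-\tau\Delta}\nu=0$ for all $\tau>0$, and we let $\tau\to0$.

If $d(x,y)<\delta$, both points lie in some $B(x_i,2\rho)$, so $S(x,y)\ge\frac12$. Hence for all $x,y\in\mathcal X$,
$$\phi(d(x,y))=\sum_i\eta_i(x)\eta_i(y)\,k_i(x,y).$$
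Integrate against $\mu\otimes\mu$. The sum is finite and every term is non-negative. Since $\sum_i\eta_i^2=1$, some $\eta_i\mu$ is non-zero, and the corresponding term is positive. □

This proves (iii) ⇒ (ii). The transform
$$F(t)=\big(2(\phi(0)-\phi(t))/|\phi''(0)|\big)^{1/2}\tag{8}$$
is smooth, bounded, non-decreasing and positive for $t>0$. The proof of Theorem 1 is complete.

**Proof** [Corollary 1] Sufficiency follows from Theorem 2. Conversely, in a topological manifold every point is regular. Each chart $u$ of Section 3 maps $B(x_0,r_2)$ isometrically into the ball of radius $r_2$ about $0$ in $(\mathbb R^n,\hat g)$. The image is open, and it is relatively closed by completeness, so it is the whole ball. The transition maps are compositions of $P$ with affine maps and hence smooth. So $\mathcal X$ is a smooth Riemannian manifold, and it inherits uniform bounds on curvature and injectivity radius from the metrics $\hat g$. □

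## 5 The classifier and transforms of lower regularity

### 5.1 The maximal margin classifier

With the transform (8), Theorem 5 of [11] gives a classifier of the form
$$f(x)=-\frac12\sum_{i=1}^my_i\alpha_iF^2(d(x_i,x))+c,\qquad\sum_iy_i\alpha_i=0.$$
Since $F$ is constant on $[\delta,\infty)$, only distances below $\delta$ are used. By Theorem 6 of [11], the ball of radius $B$ in the function space has Rademacher average at most $BF(\delta)/\sqrt m$.

Theorem 2 shows that every labelling of distinct training points is separable. If $\mathcal X$ is compact, it also shows that no non-zero measure annihilates all functions $\phi(d(x,\cdot))$. By the Hahn–Banach theorem their span is then dense in $C(\mathcal X)$.

### 5.2 Local isometries which are not smooth

If we ask only that $F(t)/t\to1$, we do not have a necessary and sufficient condition. However, when segments can be prolonged, the space must still be Riemannian.

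**Proposition 4** *Let $\mathcal X$ be a locally compact geodesic space. Suppose that for each $x$ there is $\rho>0$ such that every segment starting in $B(x,\rho)$ can be prolonged to a segment of length at least $\rho$. If $\mathcal X$ has a Hilbertian transform with $F(t)/t\to1$ as $t\to0$, then $\mathcal X$ is a $C^1$ manifold and $d$ is the length metric of a continuous Riemannian metric.*

**Proof** A segment $c$ is a Lipschitz curve in $\mathcal H$, so it is differentiable at some inner point. The inner products of the quotients $(c(t+h)-c(t))/h$ depend only on $F$ and the increments. Hence these quotients converge at every point of every segment, at a common rate. It follows that
$$\|c'\|=1,\qquad\|c'(s)-c'(t)\|\le\eta(|s-t|),$$
where $\eta$ is non-decreasing, independent of $c$, and tends to $0$ at $0$. So (1) holds with error $O(\ell\eta(\ell))$.

As in Lemma 2, $T_x$ is convex. By prolongation it is symmetric, hence a subspace. For every small $\varepsilon$, its unit sphere lies within $\eta(\varepsilon)$ of the compact set $\varepsilon^{-1}(\overline B(x,\varepsilon)-x)$. So $T_x$ has finite dimension.

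Let $\varepsilon=d(x,y)$ be small. A segment of length $\varepsilon$ from $y$ has both endpoints within $O(\varepsilon\eta(2\varepsilon))$ of $x+T_x$. Hence every unit vector of $T_y$ is within $O(\eta(2\varepsilon))$ of $T_x$, and conversely. Thus $T_x$ depends continuously on $x$.

Let $\pi$ be the orthogonal projection onto $T_x$. On a small compact ball about $x$ we have $\pi T_y=T_x$, and $u(y)=\pi(y-x)$ is bi-Lipschitz by (1). For $a\in T_x$ near $0$, the minimum of $|u(y)-a|$ over the ball is attained in the open ball. Differentiation along segments gives $u(y)-a\perp\pi T_y$, so $u(y)=a$.

Thus $u$ is a chart. By (1) its inverse, as a map into $\mathcal H$, has the continuous derivative $(\pi|_{T_y})^{-1}$. These charts form a $C^1$ atlas, and $\mathcal H$ induces a continuous Riemannian metric $g$. Segments are $C^1$ curves, and the $g$-length of a $C^1$ curve equals its $d$-length. So $d$ is the length metric of $g$. □

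## 6 Conclusion and perspectives

We have determined the finite-dimensional geodesic spaces on which a smooth change of the metric leads to a Hilbert space. The condition is local. The transform controls the curvature and all its derivatives, and uniform local bounds in turn produce a transform.

Two cases remain open. For transforms which are only local isometries, the exact regularity of the Riemannian metric is not determined by Proposition 4 and Theorem 2. In infinite dimension Lemmata 1–3 and Proposition 1 remain valid, but we have no classification.

## A Whitney extension with uniform bounds

The sets $\Omega$ of Section 3 may be arbitrarily thin. We check that Whitney's construction [21] gives bounds which do not depend on their shape.

**Lemma 6** *Let $\Omega$ be an open subset of the unit ball of $\mathbb R^n$ in which any $a,a'$ are joined by a curve of length at most $2|a-a'|$. Let $f\in C^\infty(\Omega)$ satisfy $|\partial^\nu f|\le A_{|\nu|}$ for all $\nu$. Then $f$ extends smoothly to the ball of radius $2$, with derivative bounds depending only on $n$ and the sequence $(A_k)$.*

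**Proof** Integration along the curves shows that all derivatives of $f$ are Lipschitz, so they extend to $K=\overline\Omega$. Let $T_a^k$ be the Taylor polynomial of degree $k$ at $a\in K$. Repeated integration gives
$$|\partial^\nu f(a')-\partial^\nu T_a^k(a')|\le C_{n,k}A_{k+1}|a-a'|^{k+1-|\nu|}\qquad(|\nu|\le k).$$
By [20, Ch. VI, §2], $f$ has a $C^k$ extension $f_k$, whose $C^k$ norm on the ball of radius $2$ is bounded in terms of $n,k,A_0,\dots,A_{k+1}$. Outside $K$ it is given by $\sum_Q\varphi_QT^k_{a_Q}$. Here $Q$ runs over the Whitney cubes of the complement of $K$, $\delta_Q$ is the diameter of $Q$, and $a_Q\in K$ is a nearest point. The $\varphi_Q$ form a partition of unity with bounded overlap and $|\partial^\nu\varphi_Q|\le C_\nu\delta_Q^{-|\nu|}$.

Define $\tilde f$ by the same formula with a variable degree $m(Q)$. Take the largest $m\le1/\delta_Q$ with $\sum_{|\nu|\le m}A_{|\nu|}\le\delta_Q^{-1/2}$, or $m=0$ if there is none.

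Fix $k$. If $\delta_Q$ is below a threshold depending only on $k$, $n$ and $(A_j)$, then $m(Q)\ge k$. On the support of $\varphi_Q$ we then have
$$|\partial^\nu(T^{m(Q)}_{a_Q}-T^k_{a_Q})|\le C\delta_Q^{\,k-|\nu|+1/2}\qquad(|\nu|\le k).$$
So near $K$, $|\partial^\nu(\tilde f-f_k)|\le C'\operatorname{dist}(\cdot,K)^{k-|\nu|+1/2}$. For the remaining cubes, both the degrees and the derivatives of $\varphi_Q$ are uniformly bounded. Hence $\tilde f$ is $C^k$ with the required bound, for every $k$. □
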